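# On the Convergence Theorem for an Augmented Hamiltonian with $L_1$ Penalty: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

The convergence theorem of U. Flemmig and H. Poppe for a Sakawa–Shindo algorithm with an $L_1$ penalty is reconsidered. The data are continuously differentiable with locally bounded derivatives, the dynamics grow at most linearly, and the control set is compact and convex. The minimization step has two readings. If the penalty is the $L_1$-distance between control functions, as printed, the whole theorem follows from one needle variation. The same argument shows that the iteration can start only at an extremal and never leaves it. If the step is taken pointwise in time, then under the original conditions on the parameters a telescoping sum yields every assertion except the optimality of the limit. That assertion is false for the pointwise step. We replace it by an approximate minimum principle which describes the possible limits exactly.

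*Key words:* optimal control, augmented Hamiltonian, minimum principle, needle variation, exact penalty

*AMS subject classification:* 49M05, 49K15

## 1. Introduction

We study an iterative method for control problems with ordinary differential equations on a fixed time interval. In the method of KRYLOV and CHERNOUS'KO [8], each new control minimizes the Hamiltonian. SAKAWA and SHINDO [9] added a quadratic penalty on the change of the control, and BONNANS [1] analysed their algorithm further. FLEMMIG and POPPE [6] replaced this penalty by an $L_1$-norm. Their main result [6, Theorem 2] asserts the following for increasing, sufficiently small parameters:

1. The costs decrease and converge.
2. The controls converge in $L_1$ to an admissible control $\hat u$.
3. A subsequence converges almost everywhere.
4. If certain second derivatives exist, then $\hat u$ satisfies the first order optimality condition and the costs tend to the cost of $\hat u$.

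Among later papers, [10] removes convexity assumptions from Sakawa's algorithm (we have seen only its abstract). KATZ, CALÀ CAMPANA and GIORDANO [7] treat the quadratic penalty for systems with delays, and FENG and LU [5] study an explicit scheme with a Bregman penalty. We know of no other proof of the theorem in [6] and of no earlier correction.

The minimization step is used in [6] in two inequivalent forms, which we call (I) and (P). We treat both under the first order hypotheses (H1)–(H3) below.

* For the printed integral form (I), all four assertions follow from the one-paragraph proof of Lemma 2. This form is degenerate, since every sequence it generates is constant.
* For the pointwise form (P), we prove assertions 1–3 and the convergence of the costs to the cost of $\hat u$. **The optimality claim in assertion 4 is false for (P)** (Example 1). Theorem 2 gives the exact substitute.

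We do not need second derivatives, convexity of the Hamiltonian, or the existence of an optimal control. The decomposition of the augmented Hamiltonian, the two-index induction and the extraction of subsequences in [6] also disappear. No result of [6] is used.

The underlying ideas are classical. Needle variations come from the proof of Pontryagin's principle. Summing a descent inequality that is linear in the step length is the argument behind the theorems of EKELAND [4] and CARISTI [2], and approximate minimum principles also go back to [4]. That a large unsquared penalty prevents all movement is the exact penalty effect; see CLARKE [3].

## 2. Problem

Let $T=[t_0,t_1]$ have length $|T|>0$, and let $U\subset\mathbf R^m$ be nonempty, compact and convex. Write $U_{ad}$ for the set of measurable maps $T\to U$, identified when they agree a.e. For $u\in U_{ad}$ the state $x_u$ solves

$$\dot x(t)=f(x(t),u(t),t),\qquad x(t_0)=x_0\in\mathbf R^n, \tag{1}$$

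and the cost to be minimized is

$$J(u)=\int_T L(x_u(t),u(t),t)\,dt+g(x_u(t_1)). \tag{2}$$

With $H(x,w,\lambda,t)=L(x,w,t)+(\lambda,f(x,w,t))$, the costate $\lambda_u$ solves

$$\dot\lambda(t)=-H_x(x_u(t),u(t),\lambda(t),t),\qquad \lambda(t_1)=g_x(x_u(t_1)). \tag{3}$$

For $r\ge0$ we call $u$ an *$r$-extremal* if, for a.e. $t$,

$$H(x_u(t),u(t),\lambda_u(t),t)\le H(x_u(t),w,\lambda_u(t),t)+r\|w-u(t)\|\quad\text{for all }w\in U. \tag{4}$$

An *extremal* is a $0$-extremal, that is, a control satisfying the minimum principle. This implies the variational inequality $(H_u,u(t)-w)\le0$ for $w\in U$, and is equivalent to it when $H$ is convex in the control. The optimality condition in [6] is expressed in these two ways.

The augmented Hamiltonian of [6] is

$$K_\varepsilon=H(x(t),u(t),\lambda(t),t)+\frac1\varepsilon\int_T\|u(s)-v(s)\|\,ds .$$

**Algorithm:**

*Step 1:* Choose $u^0\in U_{ad}$ and positive numbers $\varepsilon^1,\varepsilon^2,\dots$ Put $x^0=x_{u^0}$ and $k=1$.

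*Step 2:* Put $\lambda^{k-1}=\lambda_{u^{k-1}}$.

*Step 3:* Find $u^k\in U_{ad}$, with state $x^k$, which minimizes $K_{\varepsilon^k}$ with respect to $u$ for a.e. $t$, the other arguments being $x=x^k$, $v=u^{k-1}$, $\lambda=\lambda^{k-1}$.

*Step 4:* Increase $k$ by one and return to Step 2.

We omit the stopping test, since only infinite sequences matter here. Throughout we assume the following **Hypotheses**:

**(H1)** $f$ and $L$ are continuous. For $t$ outside a null set $N$ they are continuously differentiable in $(x,u)$, and their first derivatives are bounded on bounded subsets of $\mathbf R^n\times U\times(T\setminus N)$.

**(H2)** $g$ is continuously differentiable.

**(H3)** $\|f(x,w,t)\|\le M(1+\|x\|)$ for some constant $M$, all $x\in\mathbf R^n$, all $w\in U$ and a.e. $t$.

The boundedness clause of (H1) is not displayed in [6], but it is in force there: the proofs treat the derivatives as continuous on compact sets of $(x,u,t)$. Without some such condition, (3) need not be solvable.

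The next lemma collects textbook facts. It uses Gronwall's inequality: if $a,b\ge0$ and a continuous $\varphi\ge0$ satisfies $\varphi(t)\le a+b\int_{t_0}^t\varphi$ on $T$, then $\varphi\le ae^{b|T|}$. The same holds with $\int_t^{t_1}$ in place of $\int_{t_0}^t$.

**Lemma 1:** (i) *Equations* (1) *and* (3) *have unique solutions, and $x_u$, $\lambda_u$, $J(u)$ are bounded uniformly in $u\in U_{ad}$.*

(ii) *There is a constant $\ell>0$ such that*
$$\|x_u-x_v\|_\infty+|J(u)-J(v)|\le \ell\,\|u-v\|_{L_1}\qquad(u,v\in U_{ad}).$$

(iii) *If $u_j,u\in U_{ad}$ and $u_j\to u$ a.e., then $\lambda_{u_j}\to\lambda_u$ uniformly.*

**Proof:** (i) By (H3), any solution of (1) satisfies $1+\|x(t)\|\le(1+\|x_0\|)e^{M|T|}$, so it stays in a fixed closed ball $X$. Let $B>0$ bound the first derivatives of $f,L,g$ on $X\times U$. As this set is convex, $B$ is also a Lipschitz constant in $x$ and in $u$. Carathéodory's existence and uniqueness theorem therefore gives $x_u$ on all of $T$. Equation (3) is linear with bounded measurable coefficients, and its solution satisfies $1+\|\lambda_u(t)\|\le(1+B)e^{B|T|}$. Finally, $J$ is bounded because $L$ and $g$ are continuous.

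(ii) Subtracting the state equations gives
$$\|x_u(t)-x_v(t)\|\le B\|u-v\|_{L_1}+B\int_{t_0}^t\|x_u-x_v\|\,ds,$$
so $\|x_u-x_v\|_\infty\le Be^{B|T|}\|u-v\|_{L_1}$. By (2),
$$|J(u)-J(v)|\le B(|T|+1)\|x_u-x_v\|_\infty+B\|u-v\|_{L_1}.$$

(iii) By dominated convergence and (ii), $x_{u_j}\to x_u$ uniformly. Subtracting the costate equations gives
$$\|\lambda_{u_j}(t)-\lambda_u(t)\|\le\delta_j+B\int_t^{t_1}\|\lambda_{u_j}-\lambda_u\|\,ds,$$
where
$$\delta_j=\|g_x(x_{u_j}(t_1))-g_x(x_u(t_1))\|+\int_T\|H_x(x_{u_j},u_j,\lambda_u,s)-H_x(x_u,u,\lambda_u,s)\|\,ds.$$
The first term tends to zero by (H2). The integrand is uniformly bounded and tends to zero a.e. by (H1). Hence $\delta_j\to0$, and Gronwall's inequality applies. ∎

## 3. Remarks about the meaning and solvability of Step 3

We abbreviate

$$h_k(t,w)=H(x^k(t),w,\lambda^{k-1}(t),t),\qquad \rho_k=\frac{|T|}{\varepsilon^k},\qquad d_k=\|u^k-u^{k-1}\|_{L_1}.$$

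**1.** In the definition of $K_\varepsilon$ and in the proof of [6, Theorem 1], the penalty is the $L_1$-distance of two functions. Step 3 then requires that, for each $u\in U_{ad}$ and a.e. $t$,

$$h_k(t,u^k(t))+\frac{d_k}{\varepsilon^k}\le h_k(t,u(t))+\frac{\|u-u^{k-1}\|_{L_1}}{\varepsilon^k}. \tag{I}$$

**2.** In [6, Section 3] the minimization is over vectors of $U$ at a fixed time. The integrand of the penalty is then constant, and Step 3 requires that, for a.e. $t$ and all $w\in U$,

$$h_k(t,u^k(t))+\rho_k\|u^k(t)-u^{k-1}(t)\|\le h_k(t,w)+\rho_k\|w-u^{k-1}(t)\|. \tag{P}$$

Minimizing $\int_TK_{\varepsilon^k}\,dt$ over $u\in U_{ad}$, with $x^k$ held fixed, also leads to (P). As in [6], our results concern any sequence that the algorithm generates. We do not assert that (P) is always solvable.

Form (I) can be solved completely.

**Lemma 2:** *Condition* (I) *holds if and only if $u^k=u^{k-1}$ and this control is an extremal. In particular,* (I) *implies* (P).

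**Proof:** Sufficiency is immediate from (4), as is the last statement. Assume (I), fix $v\in U_{ad}$, and cut $T$ into $j$ intervals of equal length. For each of these intervals, test (I) with the control that equals $v$ on the interval and $u^{k-1}$ elsewhere. Its $L_1$-distance from $u^{k-1}$ is at most $|T|\operatorname{diam}U/j$. So on each interval, and hence on $T$,
$$h_k(t,u^k(t))+\frac{d_k}{\varepsilon^k}\le h_k(t,v(t))+\frac{\rho_k\operatorname{diam}U}{j}\quad\text{a.e.}$$
Letting $j\to\infty$ removes the last term. The choice $v=u^k$ now gives $d_k=0$, so $u^k=u^{k-1}$ and $x^k=x^{k-1}$. Next let $v$ run through the constant controls with values in a countable dense subset of $U$. Since $h_k(t,\cdot)$ is continuous, we obtain (4) for $u^{k-1}$ with $r=0$. ∎

Thus every sequence generated in form (I) is constant and consists of an extremal. **This proves all four assertions of [6, Theorem 2] in form (I)**, with $\hat u=u^0$ and for arbitrary positive parameters. The work that remains concerns form (P).

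## 4. Estimation of the cost functional

The parameter bound in [6] refers to the constant in the following inequality, which is [6, Theorem 1].

**Theorem 1:** *Under* (H1)–(H3) *there is a constant $C>0$, depending only on the control problem, such that every step of the form* (I) *or* (P) *satisfies*

$$J(u^k)-J(u^{k-1})\le-(\rho_k-C)\,d_k. \tag{5}$$

**Proof:** By (H1) and Lemma 1(i), all the functions $h_k(t,\cdot)$, $t\notin N$, have a common Lipschitz constant $C_0$ on $U$ that depends only on the problem. In both forms (P) holds, and the choice $w=u^{k-1}(t)$ gives
$$\rho_k\|u^k(t)-u^{k-1}(t)\|\le h_k(t,u^{k-1}(t))-h_k(t,u^k(t))\le C_0\|u^k(t)-u^{k-1}(t)\|.$$
Hence $\rho_kd_k\le C_0d_k$. Adding the inequality $J(u^k)-J(u^{k-1})\le\ell d_k$ of Lemma 1(ii) yields (5) with $C=C_0+\ell$. ∎

The proof also shows that $u^k=u^{k-1}$ whenever $\rho_k>C_0$. However, (5) may hold with a much smaller $C$, and then the iterates can move. The next theorem therefore admits *every* constant for which (5) is valid.

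## 5. Results on convergence

**Theorem 2:** *Assume* (H1)–(H3). *Let $(u^k)$ be generated in form* (I) *or in form* (P), *and let $C>0$ be any constant for which* (5) *holds along this sequence. Suppose that $(\varepsilon^k)$ is nondecreasing and that $\varepsilon^k\le|T|/(\alpha_0+C)$ for some $\alpha_0>0$. Put $\rho=\lim\rho_k\ge\alpha_0+C$. Then:*

1. *$(J(u^k))$ is nonincreasing and convergent.*
2. *There is $\hat u\in U_{ad}$ with $\|u^k-\hat u\|_{L_1}\to0$.*
3. *The whole sequence $(u^k)$ converges to $\hat u$ a.e.*
4. *$J(u^k)\to J(\hat u)$. In form* (I), *$\hat u$ is an extremal. In form* (P), *$\hat u$ is a $\rho$-extremal.*

*Conversely, for these parameters every $\rho$-extremal is the limit of a sequence generated in form* (P) *and satisfying* (5).

**Proof:** By (5), $\alpha_0d_k\le J(u^{k-1})-J(u^k)$. Since $J$ is bounded below, assertion 1 follows. Summation and monotone convergence give

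$$\alpha_0\int_T\sum_{k\ge1}\|u^k(t)-u^{k-1}(t)\|\,dt\le J(u^0)-\inf J<\infty. \tag{6}$$

The series under the integral therefore converges a.e., so $u^k(t)$ has a limit $\hat u(t)$ for a.e. $t$. This limit is measurable and lies in the closed set $U$. This proves assertion 3, and assertion 2 follows by dominated convergence.

By Lemma 1, $J(u^k)\to J(\hat u)$, and $x^k\to x_{\hat u}$ and $\lambda^k\to\lambda_{\hat u}$ uniformly. For a.e. $t$, inequality (P) holds for all $k$ and all $w\in U$. Letting $k\to\infty$ in it gives (4) for $\hat u$ with $r=\rho$. In form (I), Lemma 2 gives (4) with $r=0$.

Conversely, let $u$ be a $\rho$-extremal. Since $\rho_k\ge\rho$, the constant sequence $u^k=u$ satisfies (P), and it trivially satisfies (5). ∎

By the converse, assertion 4 cannot be improved in form (P). The proof in [6] passes from Step 3 to the inequality $(H_u,u^k-w)\le0$. In form (P) this omits a subgradient of the penalty. Its norm can equal $\rho_k\ge\alpha_0+C$, so it need not vanish in the limit.

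In the following examples $T=[0,1]$, $U=[-1,1]$, $\dot x=u$ and $x(0)=0$. The data are polynomials, $H$ is convex in the control, and $u\equiv0$ is optimal. Thus all the assumptions on the problem in [6, Theorem 2] hold, including those of its assertion 4.

**Example 1** (the limit need not be an extremal). Let $L=u^2/2$ and $g=0$. All costates vanish, so $h_k(t,w)=w^2/2$ and the only extremal is $0$. Integrating (P) with $w=u^{k-1}(t)$ shows that (5) holds for every $C>0$.

For $0<v\le1$, the unique minimizer of $w^2/2+\rho_k|w-v|$ on $U$ is $\min\{v,\rho_k\}$. Starting from $u^0\equiv1$, form (P) therefore generates

$$u^k\equiv\min\{1,\rho_k\}\longrightarrow\min\{1,\rho\}>0.$$

The limit violates the first order optimality condition for every choice of $C$, $\alpha_0$ and $(\varepsilon^k)$ allowed by the theorem.

*No other reading of Step 3 can avoid this obstruction.* In the same problem take $u^0\equiv\delta$ with $0<\delta<\min\{1,2\alpha_0\}$. Consider any sequence in $U_{ad}$, however constructed, that starts at $u^0$ and satisfies (5) with $\rho_k\ge\alpha_0+C$. Then (6) holds, and the limit obeys
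$$\|\hat u-u^0\|_{L_1}\le\frac{\delta^2}{2\alpha_0}<\delta .$$
Hence $\hat u\ne0$. So any reading of Step 3 under which both theorems of [6] are true must fail to produce a sequence from some initial controls, as form (I) does.

**Example 2** (other parameters do not help in general). Let $L=0$ and $g(x)=x^2/2$. Then $\lambda_u\equiv\int_0^1u\,dt$, and the extremals are the controls with mean zero. If $u^{k-1}\equiv\sigma\in\{1,-1\}$, then (P) asks us to minimize
$$\sigma w+\rho_k|w-\sigma|=(1-\rho_k)\sigma w+\rho_k\qquad(w\in U).$$
A minimizer is $\sigma$ if $\rho_k\ge1$, and $-\sigma$ if $\rho_k<1$. Thus for *every* positive sequence $(\varepsilon^k)$, bounded or not, form (P) generates from $u^0\equiv1$ a sequence whose terms all have $L_1$-distance at least $1$ from every extremal.

Finally, one might treat the integral in $K_\varepsilon$ as a fixed number during the minimization, so that it cancels. This amounts to putting $\rho_k=0$ in (P). The present example then gives $u^k\equiv(-1)^k$, the familiar oscillation of the unpenalized method, and even assertion 2 fails.

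## LITERATURE

[1] BONNANS, J. F.: *On an algorithm for optimal control using Pontryagin's maximum principle.* SIAM J. Control Optim. **24** (1986), 579–588.

[2] CARISTI, J.: *Fixed point theorems for mappings satisfying inwardness conditions.* Trans. Amer. Math. Soc. **215** (1976), 241–251.

[3] CLARKE, F. H.: *Optimization and Nonsmooth Analysis.* New York: Wiley 1983.

[4] EKELAND, I.: *On the variational principle.* J. Math. Anal. Appl. **47** (1974), 324–353.

[5] FENG, Y., and J. LU: *Mirror descent for deterministic optimal control.* arXiv:2605.02653 (2026).

[6] FLEMMIG, U., and H. POPPE: *On an algorithm for optimal control using an augmented Hamiltonian.* Z. Anal. Anwend. **10** (1991), 407–413.

[7] KATZ, R., F. CALÀ CAMPANA and G. GIORDANO: *Sakawa-Shindo algorithm for optimal control of time-delay systems, with applications to epidemiology.* arXiv:2604.25279 (2026).

[8] KRYLOV, I. A., and F. L. CHERNOUS'KO: *On a method of successive approximations for the solution of problems of optimal control* (Russian). Zh. Vychisl. Mat. Mat. Fiz. **2** (1962), 1132–1139.

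[9] SAKAWA, Y., and Y. SHINDO: *On global convergence of an algorithm for optimal control.* IEEE Trans. Automat. Control **AC-25** (1980), 1149–1153.

[10] *Remarks on the algorithm of Sakawa for optimal control problems.* Numer. Funct. Anal. Optim. **19** (1998), 257–272. DOI 10.1080/01630569808816827.
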